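# Explaining SSP Policies When Planning Is Polynomial: NEXP-Hardness, Realizable Conflicts, and the Boolean Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy space of a stochastic shortest path (SSP) problem can be explained by listing the minimal sets of properties that no deterministic stationary policy satisfies. Steinmetz et al. (2024) showed that deciding solvability is EXP-complete for one property and NEXP-complete for two or more. This separates explanation from planning provided that EXP ≠ NEXP. We strengthen their theorem in the same model, with exact thresholds. First, the NEXP lower bound holds for acyclic tasks whose preconditions, goal, and properties mention at most two state variables in total. Planning is polynomial for these tasks, so on them the separation is unconditional. Second, all subsets of two or more properties can be made hard simultaneously. Every subset-closed family that contains the singletons and has a NEXP membership test is the family of solvable subsets of such a task, constructible in polynomial time. This yields exact bounds for the explanations themselves. For any fixed number $k\ge2$ of properties with distinct objectives, deciding whether a given property is in no minimal conflict is complete for level $2^k-2k+1$ of the Boolean hierarchy over NEXP. If $k$ is part of the input, it is $\mathrm{P^{NEXP}}$-complete.

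## 1 Introduction

A stochastic shortest path (SSP) problem (Bertsekas and Tsitsiklis 1991) usually has far more solution policies than a user can inspect. One can instead tell the user which requirements are compatible. Eifler et al. (2020) developed this idea for classical planning, where the explanation consists of the **minimal unsolvable subsets (MUSes)** of a set of plan properties. Steinmetz et al. (2024) carried it over to SSPs, with properties that bound reachability probabilities and expected costs.

The main complexity result of Steinmetz et al. concerns **property-subset solvability (PSS)**, the question of whether some deterministic policy satisfies a given set of properties. With one property, PSS is EXP-complete, like probabilistic planning (Littman, Goldsmith, and Mundhenk 1998). With two or more, it is NEXP-complete. This leaves two questions. Does explanation become tractable on tasks where planning is tractable? And how hard is the explanation itself, which depends on many related PSS instances over one task?

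Most related results concern explicitly given state spaces. There, satisfying several constraints with a deterministic stationary policy is NP-hard (Feinberg 2000; Chatterjee, Majumdar, and Henzinger 2006; Delgrange et al. 2020), while stochastic policies admit linear programs (Altman 1999; Etessami et al. 2008). Minimal conflicts have mainly been classified in logic. For propositional formulas, recognizing one is DP-complete (Papadimitriou and Wolfe 1988), and membership in one is $\Sigma_2^p$-complete (Liberatore 2005). Ceylan et al. (2019) obtain the classes DEXP and $\mathrm{P^{NEXP}}$ for the corresponding questions about acyclic existential rules.

We answer both questions for SSPs. We identify a class of **narrow** instances, which are acyclic and refer to at most two state variables in their preconditions, goal, and properties. On this class, PSS is in P for one property and NEXP-complete for two. This follows from a **realization theorem**: any subset-closed family that contains the singletons and is decidable in NEXP occurs as the solvable subsets of a narrow instance, without auxiliary properties. For properties with distinct objectives, we then classify MUS recognition and MUS membership. Whereas PSS has the same complexity for every $k\ge2$, non-membership in all MUSes is complete for levels $1,3,9,23,\dots$ of the Boolean hierarchy over NEXP for $k=2,3,4,5,\dots$, and for $\mathrm{P^{NEXP}}$ when $k$ is unbounded. Finally, we show that recognizing a point of the deterministic Pareto front is DEXP-complete.

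## 2 Background

We write $[k]=\{1,\dots,k\}$. Input numbers are rationals in binary. Completeness refers to polynomial-time many-one reductions.

### 2.1 Probabilistic Planning

We use the model of Steinmetz et al. (2024). A **task** $\tau=\langle\mathcal V,\mathcal A,s_0,\mathcal G,c\rangle$ has finite-domain variables $\mathcal V$, actions $\mathcal A$, an initial state $s_0$, a goal $\mathcal G$, and nonnegative action costs $c$. **States** are complete variable assignments, and the goal is a partial assignment. An action has a **precondition** and an explicitly listed distribution over **outcomes**. Preconditions and outcomes are partial assignments. The action is applicable where its precondition holds, and the sampled outcome overwrites the variables it mentions.

A **policy** $\pi$ is a partial map from states to applicable actions. Execution begins in $s_0$ and stops where $\pi$ is undefined. The policy is **proper** if it stops in a goal state with probability one. A **stochastic policy** may randomize among the applicable actions and stopping. Unless stated otherwise, policies are deterministic.

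### 2.2 Policy Properties & Explanations

A **reachability property** $(G,\alpha)$ requires stopping in a state that satisfies the partial assignment $G$ with probability at least $\alpha$. This is the reading used in the integer program of Steinmetz et al. In our hard instances, visiting $G$ and stopping in $G$ coincide. A **cost property** $(c',\beta)$ requires expected cost at most $\beta$ under the cost function $c'$. We call $G$, respectively $c'$, the property's **objective**.

An **instance** $I=(\tau,\Omega)$ consists of a task and properties $\Omega=\{\phi_1,\dots,\phi_k\}$. We identify property subsets with subsets of $[k]$. A subset is **solvable** if one proper policy satisfies all its members. The solvable subsets form a subset-closed family $\mathrm{Sol}(I)$. PSS asks whether a given nonempty property set $\Phi$ is solvable. The known result is:

> **Steinmetz et al. (2024, Theorem 2).** PSS is EXP-complete for $|\Phi|=1$ and NEXP-complete for $|\Phi|\ge2$.

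We use only its upper bounds. The EXP bound also covers the existence of a proper policy, by taking the zero cost function with bound zero.

When discussing MUSes, we assume that the properties have pairwise distinct objectives. The relaxation order of Steinmetz et al. is then set inclusion, and the **MUSes** are the inclusion-minimal sets outside $\mathrm{Sol}(I)$.

## 3 Property-Subset Solvability on Narrow Instances

### 3.1 Relevant Variables

**Definition 1** (Narrow instance). A variable is **relevant** if it occurs in a precondition, in the goal, or in the objective of a reachability property. An instance is **narrow** if it has at most two relevant variables and the projection of its task onto these variables has an acyclic transition graph.

The projection of a narrow instance has polynomial size. A state's projection determines the applicable actions, the distribution of the next projected state, and whether the goal and the reachability objectives hold.

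A single objective can therefore be optimized by backward induction on the projection. For a cost function $c'$, the value of a state is the minimum over the following options: $c'(a)$ plus the expected successor value, for each applicable action $a$, and $0$ if the state satisfies the goal. An empty minimum is $\infty$. By induction along the acyclic order, this value depends only on the projected state and is the optimum over proper policies. When it is finite, the minimizing choices attain it. For a reachability objective $G$, use zero action costs and charge $1$ for stopping in a goal state that violates $G$.

For stochastic policies, use the standard occupation-measure linear program (Altman 1999) on the projection. Let $p_0$ be its initial state and $\mathcal T$ its transition function. The variables are $X_{p,a}\ge0$ and $Y_p\ge0$, with $Y_p=0$ outside the goal, subject to

$$Y_p+\sum_aX_{p,a}=\mathbf 1[p=p_0]+\sum_{p',a}X_{p',a}\,\mathcal T(p',a,p).$$

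Every property is a linear inequality in these variables. A proper stochastic policy gives a solution, namely its probabilities of applying $a$ in $p$ and of stopping in $p$. Conversely, normalizing a solution at every state with positive flow gives a proper stochastic policy, which reproduces the solution by induction along the acyclic order. Hence:

**Proposition 1.** *On narrow instances, optimal planning and PSS with one property take polynomial time. So does PSS for stochastic policies with any number of properties.*

### 3.2 Families of Solvable Subsets

To describe all PSS questions about an instance at once, we use the following notion.

**Definition 2** (NEXP family). A **NEXP family** assigns to every word $w$ an integer $k=k(w)\ge2$, computable in unary in polynomial time, and a set system $\mathcal F_w\subseteq2^{[k]}$ such that:

1. $\mathcal F_w$ is closed under subsets and contains all singletons;
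2. the language $\{(w,S)\mid S\in\mathcal F_w\}$ is in NEXP.

On instances whose properties are individually solvable, $\mathrm{Sol}(I)$ satisfies both conditions. Our main theorem, proved in Section 4, is the converse.

**Theorem 1** (Realization). *For every NEXP family, one can compute from $w$ in polynomial time a narrow instance $I_w$ with exactly $k(w)$ properties, having pairwise distinct objectives, such that*

$$\mathrm{Sol}(I_w)=\mathcal F_w.$$

*Moreover, with $K$ the least power of two that is at least $k$:*

1. *Every action is deterministic or has two outcomes of probability $1/2$.*
2. *Each property can be chosen to be either a reachability property with threshold $1/(2K)$, or a cost property with 0/1 costs and bound $1-1/(2K)$. If all are cost properties, only one variable is relevant.*
3. *Some proper stochastic policy satisfies all $k$ properties.*

By the last item, the linear relaxation of $I_w$ reports no conflict, whatever the actual conflicts are.

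Now fix $k\ge2$ and a language $L\in\mathrm{NEXP}$. Let $\mathcal F_w=2^{[k]}$ if $w\in L$, and let $\mathcal F_w$ consist of the sets of size at most one otherwise. This is a NEXP family, and $[k]$ is solvable in $I_w$ iff $w\in L$. With Proposition 1 and the known upper bound, we obtain:

**Theorem 2.** *On narrow instances, PSS is in P for $|\Phi|=1$. It is NEXP-complete for every fixed $|\Phi|\ge2$ and every combination of property types.*

Since $\mathrm{NP}\ne\mathrm{NEXP}$ (Seiferas, Fischer, and Meyer 1978), two-property PSS on narrow instances is not even in NP. In particular, it has no polynomial-time reduction to mixed-integer linear feasibility, although its stochastic version is a linear program of polynomial size. Neither statement needs a complexity assumption.

## 4 Realizing NEXP Families by Policy Properties

We encode a computation as a coloring of an exponentially large grid, and let the policy supply the coloring. Testing such a grid at random positions goes back to the hardness proof for decentralized control by Bernstein et al. (2002). Pinning down a probability by two opposing properties appears in the subset-sum reduction of Delgrange et al. (2020).

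Two further obstacles arise here. A narrow task can write a grid position but cannot read it (Section 4.2). Also, an incorrect coloring must be ruled out by *every* pair of properties (Section 4.3).

### 4.1 Background: Computations as Colorings

A **cell** is a word in $\{0,1\}^m$, and $T$ is a finite set of **colors**. A **rule** $(u,v,R)$ consists of a relation $R\subseteq T\times T$ and words $u,v\in\{0,1,*\}^m$ with stars at the same positions. Filling the stars of $u$ and $v$ with the same bits gives an **edge** $(x,y)$ of the rule. A coloring $f:\{0,1\}^m\to T$ is **valid** if $(f(x),f(y))\in R$ for every rule and each of its edges.

The next lemma is the usual tableau construction (Cook 1971) in the form we need.

**Lemma 1.** *Fix a NEXP family. From $w$ one can compute in polynomial time a color set $T$, a subset $T_1\subseteq T$, cells $x_1,\dots,x_k$, and rules $(u_j,v_j,R_j)$ for $j\in[\nu]$, such that:*

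1. *$|T|$ and $\nu$ are powers of two, and every cell is an endpoint of some edge;*
2. *$u_i=v_i=x_i$ for $i\le k$;*
3. *$\mathcal F_w=\{S(f)\mid f\text{ valid}\}$, where $S(f)=\{i\in[k]\mid f(x_i)\in T_1\}$.*

*Proof.* Take a nondeterministic exponential-time machine with one tape that accepts $\chi_S\#w$ iff $S\in\mathcal F_w$, where $\chi_S$ is the characteristic vector of $S$. We may assume that it never moves left of position $0$, and that it idles in its accepting state once it gets there. Head moves are in $\{-1,0,1\}$. Choose $N=2^b$ larger than the input length and the running time, with $b$ polynomial in $|w|$. Cells are pairs (time, tape position) in $\{0,\dots,N-1\}^2$, so $m=2b$.

A color is a triple $(a,\delta,o)$ of a tape symbol, an instruction, and an offset $o\in\{-2,\dots,2\}$, where $\delta$ must read $a$ if $o=0$. The offset stands for the position relative to the head, clipped to $[-2,2]$. We impose the following conditions.

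- **Adjacent positions at one time** carry the same instruction. From left to right, their offsets are $(-2,-2)$, $(2,2)$, or of the form $(o,o+1)$.
- **One position at consecutive times** has colors $(a,\delta,o)$ and $(a',\delta',o')$ related as follows. The symbol $a'$ is the one written by $\delta$ if $o=0$, and is $a$ otherwise. The instruction $\delta'$ starts in the state that $\delta$ enters. Finally, $o'=0$ iff $o$ equals the head move of $\delta$.
- **At time $0$**, the first $k$ cells $x_1,\dots,x_k$ carry arbitrary bits, followed by $\#w$ and blanks. Cell $(0,0)$ has offset $0$ and an instruction starting in the initial state.
- **Cell $(N-1,0)$** has an instruction starting in the accepting state.

An accepting computation yields a coloring that meets these conditions. Conversely, if a row has offset $0$ at the head position, the first condition fixes all its offsets and gives it a single instruction. The second condition then makes the next row the successor configuration. By induction, the coloring describes an accepting computation. Letting $T_1$ be the colors with symbol $1$ gives item 3.

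It remains to write the conditions as polynomially many rules. The pairs of consecutive $b$-bit numbers are exactly the common fillings of

$$*^{b-e-1}\,0\,1^e\quad\text{and}\quad *^{b-e-1}\,1\,0^e\qquad(0\le e<b).$$

So the first two conditions take $b$ rules each, and their edges cover all cells. A condition on single cells is a rule with $u=v$. The blank part of the first row is a union of at most $b$ aligned dyadic intervals, each described by one word. List the rules for $x_1,\dots,x_k$ first. Then repeat rules, and add colors that occur in no relation, until $\nu$ and $|T|$ are powers of two. ∎

Since $\emptyset\in\mathcal F_w$, a valid coloring exists. In particular, every $R_j$ is nonempty.

### 4.2 Probing a Coloring with a Write-Only Register

Define

$$Z=2^m|T|,\qquad \eta=\frac1{8K\nu2^m},\qquad B=\frac{8Z}{\eta}.$$

These are powers of two with polynomially many bits. They satisfy $B\eta=8Z$ and $B\ge8KZ$.

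The task has a **control variable** $q$, a **result variable** $\rho\in\{0,\dots,k\}$, and a **register** of $m$ Boolean variables. The result and the register are initially zero, and $\rho$ changes only in the last step. Every precondition specifies just a value of $q$. The goal is $q=\mathit{done}$, and the main cost function is zero.

We describe the task as a program whose locations are the values of $q$. All random steps are implemented by fair coins, using fresh locations:

- A uniform draw from a list whose length is a power of two uses a binary tree.
- A random register bit is written by an action with two outcomes that lead to the same next location.
- An event whose probability has $\ell$ binary digits uses $O(\ell)$ locations, which compare successive coin tosses with these digits.

**Probes** Each execution reaches exactly one **verdict**. The verdicts are the locations $\mathit{idle}$, $\mathit{no}_2,\dots,\mathit{no}_k$, and $\mathit{drop}_1,\dots,\mathit{drop}_k$.

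The program first draws $g\in[K]$ uniformly. Unless $2\le g\le k$, it goes to $\mathit{idle}$. Otherwise it runs **probe** $g$, which performs a test with probability $1/2$, performs a count with probability $KZB^{-2g}\le1/2$, and goes to $\mathit{idle}$ with the remaining probability.

- **Count.** Write a uniform cell into the register, draw $t\in T$ uniformly, and go to $\mathit{ask}_{g,t}$.
- **Test.** Draw $j\in[\nu]$ uniformly. Write $u_j$ into the register, filling its stars at random, and go to $\mathit{pick}_{g,j}$. There the policy chooses a pair $(t,t')\in R_j$. Then:
  - with probability $1/4$, go to $\mathit{ask}_{g,t}$;
  - with probability $1/4$, write the non-star bits of $v_j$ into the register and go to $\mathit{ask}_{g,t'}$;
  - with probability $1/2$, go to $\mathit{drop}_j$ if $j\le k$ and $t\notin T_1$, and to $\mathit{idle}$ otherwise.

At $\mathit{ask}_{g,t}$, the policy chooses between *yes*, which leads to $\mathit{idle}$, and *no*, which leads to $\mathit{no}_g$.

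The second continuation of a test moves the register from one end of an edge to the other without reading it. Note also that tests and counts arrive at the *same* state when they reach $\mathit{ask}_{g,t}$ with register content $x$. The policy thus has a single answer for the pair $(x,t)$ in probe $g$.

Section 4.3 continues the program from the verdicts to $\mathit{done}$ without further choices. A proper policy cannot stop earlier, so its only decisions are at the *pick* and *ask* locations.

**Deviations** Fix a proper policy, and write $\Pr(e)$ for the probability of reaching verdict $e$. The **deviation** of probe $g$ is

$$D_g=B^g\Big(\Pr(\mathit{no}_g)-(Z-2^m)B^{-2g}\Big).$$

We say that the policy **follows** a valid coloring $f$ in probe $g$ if it picks $(f(x),f(y))$ for every edge $(x,y)$ of every rule, and answers *yes* to $(x,t)$ exactly when $t=f(x)$. Every valid coloring can be followed, because $j$ and $x$ determine $y$.

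**Lemma 2.** *For every proper policy, each probe $g$ is of one of three types:*

- ***Positive:*** $4B^{g-1}\le D_g\le B^g$.
- ***Negative:*** $-ZB^{-g}\le D_g\le-B^{-g}$.
- ***Exact:*** *the policy follows a valid coloring in probe $g$. In this case $D_g=0$.*

*Proof.* The count presents each of the $Z$ pairs $(x,t)$ with overall probability $\frac1K\cdot KZB^{-2g}\cdot\frac1Z=B^{-2g}$. A test reaches any given edge of a given rule with overall probability at least $1/(2K\nu2^m)=4\eta$. Each of its three continuations therefore has probability at least $\eta$.

Suppose that some test leads to the answer *no*. Then $\Pr(\mathit{no}_g)\ge\eta$. Since $ZB^{-2g}\le Z/B=\eta/8$, we get

$$D_g\ge B^g\eta/2=4ZB^{g-1}\ge4B^{g-1}.$$

Also $D_g\le B^g$, so the probe is positive.

Otherwise, let $n$ be the number of pairs answered *yes*. Only the count contributes to $\Pr(\mathit{no}_g)$, so

$$D_g=(2^m-n)B^{-g}.$$

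Every cell lies on an edge and hence has at least one color answered *yes*. Thus $2^m\le n\le Z$. If $n>2^m$, the probe is negative.

If $n=2^m$, each cell $x$ has exactly one such color $f(x)$. For an edge $(x,y)$ of rule $j$, both colors picked by the policy are answered *yes*, so the picked pair is $(f(x),f(y))$. This pair lies in $R_j$. Hence $f$ is valid and the policy follows it. Conversely, following a valid coloring passes all tests and gives $n=2^m$, so $D_g=0$. ∎

### 4.3 Combining the Probes on Nested Scales

As $g$ increases, positive deviations grow in magnitude while negative deviations shrink. We use this to ensure that at most one property holds when no probe is exact. Put $D_1=0$, and define the **score** of $h\in[k]$ by

$$\sigma_h=D_h-\sum_{g=h+1}^kD_g-B^{k+2}\Pr(\mathit{drop}_h).\tag{1}$$

**Lemma 3.** *A set $S\subseteq[k]$ belongs to $\mathcal F_w$ iff some proper policy has $\sigma_h\ge0$ for all $h\in S$.*

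*Proof.* Let $S\in\mathcal F_w$. Take a valid $f$ with $S(f)=S$ and follow it in every probe. All deviations vanish, and $\Pr(\mathit{drop}_h)=0$ for $h\in S$. So $\sigma_h=0$ for $h\in S$.

Conversely, fix a proper policy and let $S'=\{h\mid\sigma_h\ge0\}$. Since $\mathcal F_w$ is subset-closed, it suffices to show $S'\in\mathcal F_w$.

Suppose that some probe is exact, with coloring $f$. For $h\notin S(f)$, the test of rule $h$ in this probe gives $\Pr(\mathit{drop}_h)\ge\eta$. All deviations have absolute value at most $B^k$, so

$$\sigma_h\le kB^k-B^{k+2}\eta=kB^k-8ZB^{k+1}<0.$$

Hence $S'\subseteq S(f)\in\mathcal F_w$.

Now suppose that no probe is exact. Let $g^*$ be the largest index of a positive probe, or $g^*=1$ if there is none.

If $h>g^*$, all probes $g\ge h$ are negative. Since $B>kZ$,

$$\sigma_h\le-B^{-h}+kZB^{-h-1}<0.$$

If $h<g^*$, then $D_h\le B^{g^*-1}$, and (1) subtracts $D_{g^*}\ge4B^{g^*-1}$. Subtracting negative deviations adds at most $kZB^{-2}<1$ in total. Therefore

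$$\sigma_h\le B^{g^*-1}-4B^{g^*-1}+1<0.$$

Hence $S'\subseteq\{g^*\}$, and this singleton belongs to $\mathcal F_w$. ∎

**From Scores to Properties** Each score is an affine function of the verdict probabilities, which sum to one. Adding the constant term to every coefficient gives

$$\sigma_h=\sum_e\Pr(e)\,r_h(e).$$

The numbers $r_h(e)$ do not depend on the policy. They are dyadic, have polynomially many bits, and have absolute value at most $C=2B^{k+2}$.

We complete the program as follows. At verdict $e$, draw $h\in[K]$ uniformly. If $h\le k$, go to $\mathit{exit}_h$ with probability $(1+r_h(e)/C)/2$. In all other cases go to $\mathit{exit}_0$. The only action at $\mathit{exit}_i$ is $\mathit{finish}_i$, which sets $\rho=i$ and $q=\mathit{done}$. No action applies at $\mathit{done}$. For $h\in[k]$, a proper policy stops with $\rho=h$ with probability

$$\frac1{2K}\Big(1+\frac{\sigma_h}{C}\Big).\tag{2}$$

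As a reachability property, $\phi_h$ has objective $\{\rho=h\}$ and threshold $1/(2K)$. As a cost property, it charges $1$ for each $\mathit{finish}_i$ with $i\ne h$, charges $0$ for all other actions, and has bound $1-1/(2K)$. Either way, $\phi_h$ holds iff $\sigma_h\ge0$. Lemma 3 now gives $\mathrm{Sol}(I_w)=\mathcal F_w$.

The objectives are pairwise distinct. The program has polynomially many locations and actions, and its control graph is acyclic. Only $q$ and $\rho$ can be relevant, and $\rho$ is relevant only if there is a reachability property. So $I_w$ is narrow and satisfies items 1 and 2 of Theorem 1.

For item 3, choose at each $\mathit{pick}_{g,i}$ with $i\le k$ a pair whose first color is in $T_1$. Such a pair exists because $\{i\}\in\mathcal F_w$. Make the other picks arbitrarily. No *drop* verdict then occurs. Let $a_g\ge ZB^{-2g}$ be the probability of reaching an *ask* location of probe $g$, and answer *no* there with probability $(Z-2^m)B^{-2g}/a_g\le1$. All scores are zero, so all properties hold. This completes the proof of Theorem 1. ∎

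## 5 MUSes and the Boolean Hierarchy

All upper bounds in this section hold for arbitrary tasks. All lower bounds use Theorem 1, so they hold for narrow instances with any prescribed property types.

### 5.1 Background: Classes Above NEXP

We use the Boolean hierarchy of Cai et al. (1988) with NEXP as its base. A language $A$ is in $\mathrm{BH}_\ell(\mathrm{NEXP})$ if there are NEXP languages $L_1\supseteq\dots\supseteq L_\ell$ such that $w\in A$ iff $w$ lies in an odd number of them. Level 1 is NEXP. Level 2 is **DEXP**, the class of differences of NEXP languages.

All levels lie in $\mathrm{P^{NEXP}}$, polynomial time with a NEXP oracle. Every level from 2 on contains coNEXP, so its complete problems are outside NEXP unless $\mathrm{NEXP}=\mathrm{coNEXP}$.

We repeatedly use that one NEXP computation can verify the solvability of exponentially many subsets, by treating them in turn.

### 5.2 Recognizing a MUS

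The set $\Omega$ is a MUS iff all its proper subsets are solvable and $\Omega$ is not. This condition is in DEXP. For $k=2$, the proper subsets can be tested in EXP, so it is in coNEXP.

For hardness with $k=2$, take the family used for Theorem 2. There, $\Omega$ is a MUS iff $w\notin L$.

For $k\ge3$, let $L_1\supseteq L_2$ be NEXP languages. Let $\mathcal F_w$ contain all sets of size at most $k-2$, the sets of size $k-1$ iff $w\in L_1$, and $[k]$ iff $w\in L_2$. This is a NEXP family. In its realization, $\Omega$ is a MUS iff $w\in L_1\setminus L_2$. Thus:

**Theorem 3.** *Deciding whether $k$ properties with distinct objectives form a MUS is coNEXP-complete for $k=2$ and DEXP-complete for every fixed $k\ge3$. This holds both for arbitrary and for narrow instances.*

### 5.3 Conflict-Free Properties

A user may also ask whether a property is involved in any trade-off.

**Definition 3** (FREE). Given an instance whose properties have distinct objectives, **FREE** asks whether $\phi_k$ belongs to no MUS. We write $\mathrm{FREE}_k$ when the number $k$ of properties is fixed.

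Call a subset-closed family $\mathcal F\subseteq2^{[k]}$ **free** if $S\in\mathcal F$ implies $S\cup\{k\}\in\mathcal F$. Then FREE asks exactly whether $\mathrm{Sol}(I)$ is free. Indeed, if a MUS contains $k$, removing $k$ gives a set that violates the implication. Conversely, if $S$ violates it, every MUS inside $S\cup\{k\}$ contains $k$.

Fix $k\ge2$ and put $\ell=2^k-2k+1$. We show that $\mathrm{FREE}_k$ is complete for level $\ell$.

**Membership** We count mind changes, a standard technique for Boolean hierarchies (see Beigel 1991). In exponential time, compute the family $\mathcal H_0$ of solvable sets of size at most one. Let $U=\{i\mid\{i\}\in\mathcal H_0\}$.

If no proper policy exists, or if $U=\{k\}$, the answer is yes. If a proper policy exists and $k\notin U$, the answer is no. We put the former instances into $L_1$ only, and the latter into no $L_j$.

In the remaining case, $k\in U$ and $u=|U|\ge2$, so $\mathcal H_0$ is not free. Put $I$ into $L_j$ iff there is a chain of subset-closed families

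$$\mathcal H_0\subsetneq\mathcal H_1\subsetneq\dots\subsetneq\mathcal H_j\subseteq\mathrm{Sol}(I)$$

in which exactly those with odd index are free. The languages $L_j$ are nested. They are in NEXP, since one can guess the chain and verify the members of $\mathcal H_j$.

For the largest such $j$, the family $\mathrm{Sol}(I)$ is free iff $j$ is odd. Otherwise, it could be appended to the chain.

It remains to bound $j$. A free $\mathcal H_1$ contains the $u+1$ sets of $\mathcal H_0$ and the $u-1$ pairs $\{i,k\}$ with $i\in U\setminus\{k\}$. So for $j\ge1$,

$$2u+j-1\le|\mathcal H_j|\le2^u.$$

This gives $j\le2^u-2u+1\le\ell$.

**Hardness** List the subsets of $[k-1]$ of size at least two as $S_1,\dots,S_n$, by nondecreasing size. Here $n=2^{k-1}-k$, so $\ell=2n+1$. Let $\mathcal H_0$ consist of all sets of size at most one. Let $\mathcal H_1$ add all pairs $\{i,k\}$ with $i<k$. For $j\in[n]$, define

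$$\mathcal H_{2j}=\mathcal H_{2j-1}\cup\{S_j\},\qquad \mathcal H_{2j+1}=\mathcal H_{2j}\cup\{S_j\cup\{k\}\}.$$

The order of the list makes each family subset-closed, and exactly those with odd index are free.

Given NEXP languages $L_1\supseteq\dots\supseteq L_\ell$, let $j(w)$ be the number of them that contain $w$, and put $\mathcal F_w=\mathcal H_{j(w)}$. A set that first appears in $\mathcal H_j$, with $j\ge1$, belongs to $\mathcal F_w$ iff $w\in L_j$. So this is a NEXP family. It is free iff $j(w)$ is odd, and Theorem 1 supplies the reduction. We have proved:

**Theorem 4.** *For every fixed $k\ge2$, $\mathrm{FREE}_k$ is complete for $\mathrm{BH}_{2^k-2k+1}(\mathrm{NEXP})$, both for arbitrary and for narrow instances.*

### 5.4 Unboundedly Many Properties

We now let $k$ be part of the input.

**Membership** We use the census argument of Hemachandra (1989). Given $I$ and $n$ in binary, the question $|\mathrm{Sol}(I)|\ge n$ is in NEXP. Binary search therefore determines $n=|\mathrm{Sol}(I)|$ with $k+1$ oracle queries.

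One more NEXP query asks whether there are $n$ distinct solvable sets that form a free family. For the correct $n$, these sets must be all of $\mathrm{Sol}(I)$. So this query decides FREE.

**Hardness** Consider a polynomial-time machine with an oracle $O\in\mathrm{NEXP}$. We may assume that it is clocked and asks exactly $n=n(|w|)\ge2$ queries, whatever answers it receives. For $y\in\{0,1\}^n$, simulate it on $w$ with the answers $y$. Call $y$ **supported** if all queries answered $1$ belong to $O$, and **refuted** if some query answered $0$ belongs to $O$. Both conditions are in NEXP. The true answer sequence is the only one that is supported and not refuted.

Let $k=2n+1$. Identify $[k-1]$ with the **literals** $(j,b)\in[n]\times\{0,1\}$, and write $S_y=\{(j,y_j)\mid j\in[n]\}$. Let $\mathcal F_w$ consist of:

1. all sets of fewer than $n$ literals with distinct first components, with or without the additional element $k$;
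2. the sets $S_y$ for which $y$ is supported;
3. the sets $S_y\cup\{k\}$ for which $y$ is supported and, in addition, $y$ is refuted or its simulation rejects.

This family has a NEXP membership test and contains all singletons. It is subset-closed, because deleting a literal gives a set of kind 1, and deleting $k$ from a set of kind 3 gives one of kind 2.

The family fails to be free iff some $y$ is supported, is not refuted, and leads to acceptance. This holds iff the machine accepts $w$. Since $\mathrm{P^{NEXP}}$ is closed under complement, Theorem 1 yields:

**Theorem 5.** *FREE is $\mathrm{P^{NEXP}}$-complete, both for arbitrary and for narrow instances.*

## 6 Relation to Multi-Objective Optimization

Given cost functions and reachability objectives, the **value vector** of a proper policy lists its expected costs and its negated reachability probabilities. One vector **dominates** another if it is componentwise no larger and differs from it. The **deterministic Pareto front** consists of the value vectors that no other value vector dominates.

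Steinmetz et al. (2024, Section 5.2) classify the decision problem for this front as NEXP-complete by identifying it with PSS. That identification applies to the question of whether some point of the front is at least as good as a given vector. Exact membership also requires that no policy does better.

Membership is in DEXP. Both "some proper policy attains the vector" and "some proper policy dominates it" are in NEXP, since one can guess the policy and solve the linear equations of its Markov chain.

For hardness, let $L_1\supseteq L_2$ be NEXP languages. Build the tasks $\tau_1,\tau_2$ used for Theorem 2, each with two reachability properties, so that $K=2$. Combine them using a shared register, a shared result variable, and control locations that are disjoint except for $\mathit{done}$. A new initial location offers one action of cost $1$ that enters $\tau_1$ and one of cost $0$ that enters $\tau_2$. All other actions cost $0$. The resulting instance is narrow.

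By (1), we have $\sigma_1+\sigma_2\le0$ in either part. By (2), if both reachability probabilities are at least $1/4$, then both equal $1/4$. Hence $(1,-\frac14,-\frac14)$ is attained iff $w\in L_1$, and is dominated iff $w\in L_2$. It lies on the front iff $w\in L_1\setminus L_2$.

**Theorem 6.** *Deciding whether a given vector lies on the deterministic Pareto front is DEXP-complete, already for narrow instances with one cost function and two reachability objectives.*

## 7 Conclusion

On narrow instances, planning and stochastic-policy solvability are polynomial, yet two properties make deterministic solvability NEXP-complete. These instances realize every subset-closed NEXP family that contains the singletons. As a result, MUS recognition, MUS membership, and Pareto-front membership are exactly as hard for them as for arbitrary tasks.

The separation from planning is unconditional on narrow instances. For arbitrary tasks it still depends on $\mathrm{EXP}\ne\mathrm{NEXP}$, and we do not claim that the Boolean hierarchy over NEXP is strict. Our construction uses stationary policies and exponentially small differences in probability. It leaves open how hard narrow instances are when the thresholds may be missed by a fixed tolerance.
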